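# Separation of Same-Seed SGD Runs for Generators Trained with Sliced Wasserstein Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether fixing the random seed makes Sliced Wasserstein (SW) training reproducible. Two runs of Stochastic Gradient Descent (SGD) with step $\alpha$ start at distance $\varepsilon$ on a non-degenerate manifold of minimisers, and share all minibatches and slicing directions. The derivative of the iterates with respect to the initial point decays exponentially. Nevertheless, the runs may separate to a distance independent of $\alpha$ and $\varepsilon$, because they occasionally sort a minibatch differently. We bound the probability of separation from both sides using explicit exponents. When these are negative, the probability has the exact order $\min(1,\varepsilon/\alpha)$, and tends to one when $\varepsilon\gg\alpha$. For square linear generators, isotropic data and $\varepsilon=\alpha$, its order is $\alpha$ in dimension two, $1/\log(1/\alpha)$ in dimension three, and $1$ from dimension four on. The last regime also holds for every compactly supported full-dimensional data distribution, once the latent dimension exceeds the data dimension by three.

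## 1 Introduction

### 1.1 Sliced Wasserstein Training

The SW distance (Rabin et al., 2012) compares two measures through their one-dimensional projections, for which optimal transport amounts to sorting. To train a generator with it (Deshpande et al., 2018), one draws a latent minibatch, a data minibatch and a direction, matches the projected samples by rank, and takes a gradient step. Tanguy (2023), building on Bianchi et al. (2022), proved that this scheme approaches the sub-gradient flows of the population loss as the step vanishes. One ingredient of his proof is that the SGD update is piecewise smooth, with pieces indexed by the sorting permutations.

### 1.2 Two Runs with One Seed

A single run almost surely avoids the boundaries between these pieces, but two nearby runs can fall on opposite sides of one. We study the cumulative effect of these events.

This matters for generative models because their minimisers are often not isolated. If the latent law is rotation invariant, rotating the input of the first layer changes the generator without changing the generated distribution. The population loss then exerts no force that would bring two such generators together. Does sharing the seed keep them close?

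### 1.3 Related Works

Katzenberger (1991) and Li et al. (2022) describe the motion of one run along a manifold of minimisers over $\alpha^{-2}$ steps. We borrow their use of the limit map of the gradient flow. Gess et al. (2023) approximate the joint motion of several runs for smooth sample losses.

Coupled runs are also the basis of algorithmic stability (Hardt et al., 2016). Bassily et al. (2020) show that non-smooth convex losses can be unstable, with a worst-case construction whose dimension grows with the number of steps. Our loss and dimension are fixed. Summers and Dinneen (2021) observe empirically that very small changes of initialisation can alter trained networks. Zhao et al. (2026) show that rare disagreements between gates can make SGD depart from the gradient flow, and our Proposition 3 rests on a related mechanism. Vauthier (2026) expresses the Hessian of the semi-discrete SW loss through integrals over equators. Proposition 1 uses the same geometry to obtain the law of the gradient jumps.

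The transition we find is analogous to the one between coalescence and splitting in the Kraichnan model of turbulence (Gawędzki and Vergassola, 2000; Le Jan and Raimond, 2002). Sensitivity despite negative Lyapunov exponents is known in physics as stable chaos (Politi and Torcini, 2010). Our test functions follow the method of Lamperti (1960), and our splitting criterion resembles the trace condition of Peres et al. (2013). To our knowledge, neither this transition nor the separation probabilities below have been established for SGD.

### 1.4 Contributions

**Stability of Infinitesimal Perturbations.** Theorem 1 shows that near the minimisers, the derivative of the $t$-th iterate with respect to the initial point decays at least as fast as $\exp(-c\alpha t)$. Differentiating through training therefore reports stability in every direction, including the flat ones.

**Separation of Finite Perturbations.** Theorem 2 bounds the separation probability using two exponents $\beta_-\le\beta_+\le1$. The bounds match when $\beta_+<0$ or $\beta_-=\beta_+$. In the first case, a perturbation of the size of one SGD step becomes macroscopic within $O(\alpha^{-2})$ steps, with probability bounded below. This cannot happen with smooth sample losses (Remark 1).

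**A Transition in the Dimension.** Theorem 3 verifies all assumptions for linear generators and estimates the exponents, for every batch size $n\ge2$. In the critical $3\times3$ case, a perturbation of size $\alpha^a$, with $0<a<1$, leads to separation with limiting probability exactly $1-a$.

## 2 Coupled Stochastic Gradient Descent with SW as Loss

Let $T:\mathbb R^{d_u}\times\mathbb R^m\to\mathbb R^d$ be a generator, $\mu_x$ the latent law, $\mu_y$ the data law and $\sigma$ the uniform law on $\mathbb S^{d-1}$. A sample is $z=(X,Y,\theta)\sim\mu_x^{\otimes n}\otimes\mu_y^{\otimes n}\otimes\sigma$. Write $(\theta^\top Y)_{(k)}$ for the $k$-th smallest of the $\theta^\top y_i$, and $k_i$ for the rank of $\theta^\top T(u,x_i)$ in its batch. The sample loss and its almost-everywhere gradient are

$$f(u,z)=\frac1n\sum_{i=1}^n\big(\theta^\top T(u,x_i)-(\theta^\top Y)_{(k_i)}\big)^2,$$

$$\varphi(u,z)=\frac2n\sum_{i=1}^n\big(\theta^\top T(u,x_i)-(\theta^\top Y)_{(k_i)}\big)\,\partial_uT(u,x_i)^\top\theta. \tag{1}$$

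The population loss is $F(u)=\mathbb Ef(u,z)$. Given one i.i.d. sequence $(z_t)$, we study

$$u_{t+1}=u_t-\alpha\varphi(u_t,z_{t+1}),\qquad u'_{t+1}=u'_t-\alpha\varphi(u'_t,z_{t+1}),\qquad h_t=u_t'-u_t.$$

Norms are Euclidean or Frobenius. The letters $c,C$ denote positive constants independent of $\alpha$ and of the initial points.

**Assumption 1.** We have $n,d\ge2$, the laws $\mu_x,\mu_y$ are compactly supported, and $T$ is $\mathcal C^2$.

**Assumption 2.** There is a compact smooth submanifold $\mathcal M$, without boundary and of positive dimension, near which $F$ is $\mathcal C^\infty$. On $\mathcal M$, $F$ is constant and $\nabla F=0$. For $p\in\mathcal M$, the Hessian $H_p=\nabla^2F(p)$ is positive definite on the normal space.

We write $\Pi_p$ for the orthogonal projection onto the tangent space at $p$. The next assumption says that the generated law is at least two-dimensional.

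**Assumption 3.** For $u$ near $\mathcal M$, the law of $T(u,x)$ gives mass at most $Cr^2$ to every ball of radius $r$.

In particular, for each such $u$, ties between generated projections have probability zero. Dominated convergence gives $\mathbb E\varphi(u,z)=\nabla F(u)$.

Given $u,u'$, let $h=u'-u$ and $J=\varphi(u,z)-\varphi(u',z)$, so that the next difference is $h^+=h+\alpha J$. A *swap* is the event $S$ that the ranks $(k_i)$ differ at $u$ and $u'$.

To describe swaps near $p\in\mathcal M$, put $T_{ij}(u)=T(u,x_i)-T(u,x_j)$. Draw $X,Y$, and then draw $\vartheta$ uniformly among the unit vectors orthogonal to $T_{12}(p)$. In direction $\vartheta$, the first two generated points are tied at some ranks $k,k+1$. Almost surely there is no other tie, by (11) below. Set

$$g=\frac2n\big((\vartheta^\top Y)_{(k+1)}-(\vartheta^\top Y)_{(k)}\big),\qquad v=\partial_uT_{12}(p)^\top\vartheta.$$

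Let $\nu_p$ be the law of $(g,v)$ weighted by $c_d\,n(n-1)/|T_{12}(p)|$, where $c_d=|\mathbb S^{d-2}|/|\mathbb S^{d-1}|$. Its support and mass are bounded uniformly in $p$. Replacing $\vartheta$ by $-\vartheta$ shows that it is invariant under $v\mapsto-v$.

**Proposition 1.** *Under Assumptions 1–3, let $p\in\mathcal M$ and $u,u'\in B(p,\eta)$, with $\eta$ small. Then $|J|\le C$, $\mathbb P(S)\le C|h|$, and $|J|\le C|h|$ outside $S$. For every locally Lipschitz $\psi$,*

$$\mathbb E[\psi(J)\mathbf 1_S]=\int\psi(gv)\langle v,h\rangle_+\,d\nu_p+O(\eta^{1/8}|h|). \tag{2}$$

*The error depends on $\psi$ only through its supremum and Lipschitz constant on a fixed ball.*

The proof is in Appendix B. Applying (2) at two nearby base points shows that the integral is continuous in $p$. We require swaps to act in every tangent direction.

**Assumption 4.** For all $p\in\mathcal M$ and all unit tangent vectors $e$ at $p$, $\int g\langle v,e\rangle^2d\nu_p>0$.

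Assumptions 1–4 are in force in Sections 3 and 4. Our exponents are

$$\beta(p,e)=2-\frac{\int g^2|\langle v,e\rangle|\,|\Pi_pv|^2\,d\nu_p}{\int g^2|\langle v,e\rangle|^3\,d\nu_p},\qquad\beta_-=\min\beta,\qquad\beta_+=\max\beta, \tag{3}$$

with extrema over the unit tangent bundle. Since $|\Pi_pv|\ge|\langle v,e\rangle|$, we have $\beta_+\le1$.

## 3 Stability of Infinitesimal Perturbations

We call $\{u:\operatorname{dist}(u,\mathcal M)\le\alpha^{1/4}\}$ the *tube*, and let $\zeta$ be the first time either run leaves it. Throughout, $\alpha$ is sufficiently small.

**Proposition 2.** *If $u_0,u_0'\in\mathcal M$, then $\mathbb P(\zeta\le t)\le C(1+t)\exp(-c/\sqrt\alpha)$.*

*Proof.* Normalise $F=0$ on $\mathcal M$. Near $\mathcal M$ we have $F\asymp|\nabla F|^2\asymp\operatorname{dist}(\cdot,\mathcal M)^2$, and one step gives $F(u^+)\le F(u)-\alpha\langle\nabla F(u),\varphi\rangle+C\alpha^2$. For a small fixed $a>0$, Hoeffding's lemma yields

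$$\mathbb E\exp(aF(u^+)/\alpha)\le\exp\big(aF(u)/\alpha-cF(u)+C\alpha\big)\le\exp(aF(u)/\alpha)+C'.$$

Thus $\mathbb E\exp(aF(u_{t\wedge\zeta})/\alpha)\le1+C't$, and likewise for $u'$. A run leaving the tube has $F\ge c\sqrt\alpha$, so Markov's inequality concludes. ∎

Swaps push the runs apart on average, whereas the total mean force along $\mathcal M$ vanishes to first order. The steps without a swap must therefore contract.

**Proposition 3.** *If $u,u'$ are close enough to a point of $\mathcal M$, then*

$$\mathbb E[(|h^+|-|h|)\mathbf 1_{S^c}]\le-c\alpha|h|. \tag{4}$$

*Moreover, fix $R\ge1$. From any pair in the tube with $|h_0|\le R\alpha/2$, the probability that $|h_t|$ reaches $R\alpha$ before $\zeta$ is at most $\min(1-c_R,\,C|h_0|/\alpha)$, where $c_R>0$.*

*Proof.* Let $\hat h=h/|h|$. Outside $S$, $|h^+|-|h|=\alpha\langle\hat h,J\rangle+O(\alpha^2|h|)$. Since $\mathbb EJ=\nabla F(u)-\nabla F(u')$, formula (2) gives

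$$\mathbb E[\langle\hat h,J\rangle\mathbf 1_{S^c}]=-|h|\Big(\langle\hat h,H_p\hat h\rangle+\int g\langle v,\hat h\rangle_+^2d\nu_p+O(\eta^{1/8})\Big).$$

Both main terms are non-negative. The first is positive unless $\hat h$ is tangent, in which case the second is positive. Compactness gives (4).

By the inequality $\exp(-r)\ge1-r$, for a large constant $M$,

$$\mathbb E[\exp(-M|h^+|/\alpha)\mathbf 1_{S^c}]\ge\exp(-M|h|/\alpha)(1-C|h|+cM|h|)\ge\exp(-M|h|/\alpha).$$

Hence $\exp(-M|h_t|/\alpha)\mathbf 1_{\{\text{no swap up to }t\}}$ is a submartingale until $|h_t|\ge R\alpha$ or $t=\zeta$. It is bounded by one. Optional stopping bounds the probability in question by

$$\frac{1-\exp(-M|h_0|/\alpha)}{1-\exp(-MR)},$$

which implies both estimates. ∎

**Theorem 1.** *Let $u_0\in\mathcal M$. Almost surely on $\{t\le\zeta\}$, the map $u_0\mapsto u_t$ is differentiable at $u_0$, and*

$$\mathbb E\Big[\Big|\frac{\partial u_t}{\partial u_0}\Big|\mathbf 1_{\{t\le\zeta\}}\Big]\le C\exp(-c\alpha t).$$

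*Proof.* Differentiability follows from the almost sure absence of ties. Take $h=re$ in (4), for any unit vector $e$, divide by $r$ and let $r\downarrow0$. Dominated convergence gives $\mathbb E|(I-\alpha\partial_u\varphi)e|\le1-c\alpha$. Iterate conditionally and sum over an orthonormal basis. ∎

## 4 Separation of Finite Perturbations

Under Assumption 2, the gradient flow started at $u$ near $\mathcal M$ converges to a point $\Phi(u)\in\mathcal M$. The map $\Phi$ is smooth near $\mathcal M$, and satisfies

$$\partial\Phi(u)\nabla F(u)=0,\qquad\partial\Phi(p)=\Pi_p\quad(p\in\mathcal M). \tag{5}$$

See Falconer (1983) and Li et al. (2022, Section 4.2). We measure the tangential and normal parts of $h$ by

$$D=\Phi(u')-\Phi(u),\qquad N=\kappa\big(\nabla F(u')-\nabla F(u)\big),\qquad Z=(D,N),$$

where $\kappa>0$ is fixed below. First, a few swaps can overcome the contraction of Section 3.

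**Proposition 4.** *There is $c_1>0$ with the following property. Fix $R\ge1$, and let $u_0,u_0'\in\mathcal M$ satisfy $0<\varepsilon=|h_0|\le R\alpha$. There is a deterministic $t_1\le1/\alpha$ such that, with probability at least $c_R\varepsilon/\alpha$,*

$$\max_{t\le t_1}|h_t|\le C_R\alpha\qquad\text{and}\qquad|D_{t_1}|\ge\max(R\alpha,\,c_1|h_{t_1}|).$$

The proof is in Appendix B. Fix $\kappa$ so small that $|D|\ge c_1|h|$ implies $|N|\le|D|/2$.

Consider a pair in the tube with $|h|\le\delta$, where $\delta$ is small. Put $p=\Phi(u)$ and $\eta=C(|h|+\alpha^{1/4})$, so that $u,u'\in B(p,\eta)$. Then $D=\Pi_ph+O(\eta|h|)$ and $N=\kappa H_ph+O(\eta|h|)$. Consequently

$$|Z|\asymp|h|,\qquad|h-D|\le C(|N|+\eta|h|). \tag{6}$$

These relations persist for one further step. We denote one-step increments by $\Delta$. Their expectations are conditional on the current pair.

**Proposition 5.** *For such a pair, $|\Delta Z|\le C\alpha$, $\mathbb E|\Delta Z|^2\le C\alpha^2|h|$ and $|\mathbb E\Delta D|\le C\alpha^2|h|$. Furthermore,*

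$$\mathbb E[(\Delta D)^{\otimes2}]=\alpha^2\int g^2(\Pi_pv)^{\otimes2}\langle v,h\rangle_+d\nu_p+O(\alpha^2\eta^{1/8}|h|), \tag{7}$$

$$\langle N,\mathbb E\Delta N\rangle\le-c\alpha|N|^2+C\alpha^{3/2}|h|^2. \tag{8}$$

*Proof.* For smooth $\Psi$, the first-order Taylor remainder of $\Psi(u-\alpha\varphi)$ is $\alpha^2$ times a uniformly Lipschitz function of $(u,\varphi)$. Hence

$$\Delta[\Psi(u')-\Psi(u)]=-\alpha\big[\partial\Psi(u')\varphi(u',z)-\partial\Psi(u)\varphi(u,z)\big]+O(\alpha^2(|h|+|J|)).$$

Taking $\Psi=\Phi$ and $\Psi=\kappa\nabla F$ gives the first three bounds, by Proposition 1 and (5). It also gives $\Delta D=\alpha\Pi_pJ+O(\alpha|h|+\alpha\eta|J|)$, so (7) follows from (2).

Since $|\nabla F(u')|+|u-p|\le C\alpha^{1/4}$, the same formula yields $\mathbb E\Delta N=-\alpha H_pN+O(\alpha^{5/4}|h|)$. By (5),

$$\partial\Phi(u)N=\kappa\big(\partial\Phi(u)-\partial\Phi(u')\big)\nabla F(u').$$

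Therefore $|\Pi_pN|\le C\alpha^{1/4}|h|$. Positivity of $H_p$ on the normal space and Young's inequality give (8). ∎

These moments suggest comparing $|D|$ with a squared Bessel process of dimension $2(1-\beta)$, which is transient exactly when $\beta<0$. We make the comparison rigorous with test functions that also control $N$. For a large integer $\ell$ and a large constant $K$, set

$$\rho=(|D|^{2\ell}+|N|^{2\ell})^{1/(2\ell)},\qquad\chi=|N|/\rho,\qquad\Xi=\chi^{2\ell},\qquad\gamma=\frac1{4\ell},$$

$$G_\pm(\rho)=1+\int_{K\alpha}^{\rho}\Big(\frac r{K\alpha}\Big)^{\beta_\pm}\exp\Big(\pm\big(r^\gamma-(\alpha/r)^\gamma\big)\Big)\frac{dr}r.$$

A dot denotes the operator $\rho\,\partial_\rho$. The argument of the exponential lies in $[-1,1]$ for $r\in[\alpha,1]$. We can therefore fix $\ell\ge\max(16,2|\beta_+|+6)$, depending only on $\beta_+$, such that:

- $\dot G\le\ell G$ on $[K\alpha,1]$, for both $G=G_+$ and $G=\rho G_+$;
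- $(1-2\cdot4^{-\ell})\,G_+(3K\alpha)\ge1+c$.

**Proposition 6.** *For $K$ large and $\delta$ small, every pair in the tube with $\rho\ge K\alpha$ and $|h|\le\delta$ satisfies $\mathbb E\Delta G_-\le0$. If also $\Xi\le1/2$, then*

$$\mathbb E\Delta[G_+(1-2\Xi)]\ge0,\qquad\mathbb E\Delta[\rho G_+(1-2\Xi)]\ge c\alpha^2G_+.$$

The proof is in Appendix B. We can now state the main result. Define

$$\tau=\inf\{t:|h_t|\ge\delta\},\qquad\mathsf p_\beta(\varepsilon,\alpha)=\frac{\int_0^\varepsilon(\alpha+r)^{\beta-1}dr}{\int_0^1(\alpha+r)^{\beta-1}dr}.$$

Up to constants depending on $\beta$,

$$\mathsf p_\beta(\varepsilon,\alpha)\asymp\begin{cases}\varepsilon\,(\alpha+\varepsilon)^{\beta-1}&\text{if }0<\beta\le1,\\ \log(1+\varepsilon/\alpha)/\log(1/\alpha)&\text{if }\beta=0,\\ \min(1,\varepsilon/\alpha)&\text{if }\beta<0.\end{cases}$$

**Theorem 2.** *Under Assumptions 1–4, fix $q>2$ and a sufficiently small $\delta>0$. Let $\alpha$ be small, and let $u_0,u_0'\in\mathcal M$ be at distance $\varepsilon\in[\alpha^q,\delta)$.*

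*(i) We have*
$$c\,\mathsf p_{\beta_+}(\varepsilon,\alpha)\le\mathbb P(\tau\le\alpha^{-q})\le C\,\mathsf p_{\beta_-}(\varepsilon,\alpha).$$

*(ii) If $\beta_+<0$ or $\beta_-=\beta_+$, there is a constant $L$ such that*
$$\mathbb P(\tau\le L\alpha^{-2})\asymp\mathsf p_{\beta_+}(\varepsilon,\alpha).$$

*(iii) If $\beta_+<0$, then $\mathbb P(\tau\le t)\to1$ whenever $\alpha\to0$, $\varepsilon/\alpha\to\infty$ and $\alpha^2t\to\infty$.*

*(iv) If $\beta_-=\beta_+=0$ and $\varepsilon=\alpha^a$ with $0<a<1$, then $\mathbb P(\tau\le\alpha^{-q})\to1-a$ as $\alpha\to0$.*

*Proof.* Constants may now depend on $K$ and $\delta$. By (6), $\rho\asymp|h|$ and $\rho\le1$ up to time $\tau\wedge\zeta$. Initially $N_0=0$ and $\rho_0=\varepsilon$. Direct integration gives

$$\mathsf p_{\beta_\pm}(\varepsilon,\alpha)\asymp\begin{cases}G_\pm(\varepsilon)/G_\pm(1)&\text{if }\varepsilon\ge K\alpha,\\ (\varepsilon/\alpha)/G_\pm(1)&\text{if }\varepsilon\le3K\alpha.\end{cases}$$

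Also $\mathsf p_{\beta_\pm}\ge\varepsilon\ge\alpha^q$. Errors smaller than every power of $\alpha$ are therefore negligible.

*Upper bound.* Let $P^*$ be the supremum of $\mathbb P(\tau<\zeta)$ over starting pairs in the tube with $\rho\le K\alpha$. From a pair with $\rho\ge K\alpha$, stop the positive supermartingale $G_-$ at $\tau\wedge\zeta$ or when $\rho<K\alpha$. This gives

$$\mathbb P(\tau<\zeta)\le\frac{G_-(\rho)}{G_-(c\delta)}+P^*,\qquad\text{where }G_-(c\delta)\asymp G_-(1). \tag{9}$$

Choose $R\ge1$ such that $\rho\le K\alpha$ implies $|h|\le R\alpha/2$. When $|h|$ first reaches $R\alpha$ from below, we have $K\alpha\le\rho\le C\alpha$. Proposition 3 and the strong Markov property give

$$P^*\le(1-c_R)\big(C/G_-(1)+P^*\big).$$

Thus $P^*\le C/G_-(1)$. For $\varepsilon\le K\alpha$, the other estimate of Proposition 3 supplies an additional factor $C\varepsilon/\alpha$. Together with (9) and Proposition 2, this proves the upper bound in (i).

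*Lower bound.* Say that the pair *fails* when $\rho<K\alpha$ or $\Xi>1/2$. Let $\bar\tau$ be the minimum of $\tau$, $\zeta$ and the first failure time. Set

$$V=(1+\rho)G_+(\rho)(1-2\Xi)-(1+K\alpha).$$

At failure $V\le0$, and up to $\bar\tau$ we have $V\le2G_+(\rho)\le2G_+(1)$. Before $\bar\tau$, Proposition 6 gives $\mathbb E\Delta V\ge c\alpha^2G_+$. Hence, for a smaller $c$, the process $\exp(-c\alpha^2t)V_t$ stopped at $\bar\tau$ is a bounded submartingale.

If $\rho_0\ge3K\alpha$ and $\chi_0\le1/2$, our choice of $\ell$ gives $V_0\ge cG_+(\rho_0)$. Optional stopping yields

$$c\,\frac{G_+(\rho_0)}{G_+(1)}\le\mathbb E\exp(-c\alpha^2\tau)+\mathbb E\exp(-c\alpha^2\zeta).$$

For $\varepsilon\ge3K\alpha$, this applies at time zero. Otherwise, apply it at time $t_1$, on the event of Proposition 4 with $R=3K$, intersected with $\{\zeta>t_1\}$. The terms involving $\zeta$ are negligible by Proposition 2. In both cases,

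$$\mathbb E\exp(-c\alpha^2\tau)\ge c\,\mathsf p_{\beta_+}(\varepsilon,\alpha).$$

For any $L>0$, the left side is at most

$$\mathbb P(\tau\le L\alpha^{-2})+\exp(-cL)\,\mathbb P(\tau\le\alpha^{-q})+\exp(-c\alpha^{2-q}).$$

Taking $L=\alpha^{2-q}$ completes (i). In case (ii), $\mathsf p_{\beta_-}\asymp\mathsf p_{\beta_+}$, so the middle term is absorbed for a large constant $L$.

*Limits.* Assume $\varepsilon\ge K\alpha$. The last inequality of Proposition 6 gives $\mathbb E\bar\tau\le C\alpha^{-2}G_+(1)$.

If $\beta_+<0$, then $G_+(1)\le C$. Up to $\bar\tau$, the process $G_+(1)-G_+(\rho)(1-2\Xi)$ is a non-negative supermartingale. It starts below $C(\alpha/\varepsilon)^{|\beta_+|}$, and is at least $G_+(1)-1\ge c$ at failure. For $t\le\alpha^{-q}$, we obtain

$$\mathbb P(\tau>t)\le C(\alpha/\varepsilon)^{|\beta_+|}+\frac C{\alpha^2t}+o(1).$$

This proves (iii), since the left side decreases with $t$.

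If $\beta_\pm=0$, then $G_\pm(\rho)=\log(\rho/\alpha)+O(1)$ and $P^*\to0$. Thus (9) gives the upper limit $1-a$. Stopping the submartingale $G_+(1-2\Xi)$ gives

$$G_+(\varepsilon)\le1+G_+(1)\,\mathbb P(\text{no failure at }\bar\tau).$$

Since $\mathbb E\bar\tau=o(\alpha^{-q})$, Proposition 2 yields the matching lower limit in (iv). ∎

**Remark 1.** The discontinuity of $\varphi$ is essential. Suppose that $|J|\le C|h|$ held for every sample, as it does for smooth losses. Then $|\Delta Z|\le C\alpha\rho$, and the drift estimates of Proposition 5 give $\mathbb E\Delta\rho^{2\ell}\le C\alpha^2\rho^{2\ell}$. Hence $\mathbb P(\tau\le L\alpha^{-2}\wedge\zeta)\le C\exp(CL)(\varepsilon/\delta)^{2\ell}$, which vanishes with $\varepsilon$ uniformly in $\alpha$.

## 5 A Transition in the Dimension for Linear Generators

Let $T(A,x)=Ax$, with $A\in\mathbb R^{d\times m}$ and $d,m,n\ge2$. Assume that $\mu_x$ has a bounded, radial, compactly supported density. Assume that $\mu_y$ has compact support not contained in an affine hyperplane. It may be a finite dataset. We call it *isotropic* if it is rotation invariant.

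Here $|A-A'|$ is proportional to the $L^2(\mu_x)$ distance between the generators. Separation therefore means different outputs for the same latent input.

**Proposition 7.** *If $m\ge d$, the minimisers of $F$ form the set $\mathcal M=\{A:AA^\top=\Sigma_*\}$, for some positive definite $\Sigma_*$. If $\mu_y$ is isotropic, then for any $m$ they form a positive multiple of the set of matrices with orthonormal rows ($m\ge d$) or columns ($m\le d$). In both cases Assumptions 1–3 hold.*

*Proof.* Let $m_2$ be the second moment of one latent coordinate, and $a_1<\dots<a_n$ its expected order statistics. By independence of the two batches,

$$F(A)=\int\big(m_2|A^\top\theta|^2-2\Lambda(\theta)|A^\top\theta|\big)d\sigma(\theta)+\text{const},\qquad\Lambda(\theta)=\frac1n\,\mathbb E\max_{\pi\in\mathfrak S_n}\sum_ka_k\theta^\top y_{\pi(k)}.$$

The function $\Lambda$ is convex and positively homogeneous. It is positive away from zero, because $\sum_ka_k=0$ and no projection of $\mu_y$ is a point mass.

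Suppose $m\ge d$. Then $F$ is a coercive convex function of $\Sigma=AA^\top\succeq0$. On positive definite matrices this function is smooth, and its second derivative in a symmetric direction $B\ne0$ is

$$\frac12\int\Lambda(\theta)(\theta^\top B\theta)^2(\theta^\top\Sigma\theta)^{-3/2}d\sigma>0.$$

We show that a minimiser $\Sigma$ cannot be singular. It is non-zero since $\Lambda>0$. Work in its eigenbasis, let $\omega$ be a standard Gaussian vector, and set

$$R(\omega)=\Lambda(\omega)/\sqrt{\omega^\top\Sigma\omega},\qquad M_i=\mathbb E[\omega_i^2R(\omega)].$$

Optimality gives $M_i\le m_2$, with equality at every non-zero eigenvalue. At a zero eigenvalue $j$, the denominator of $R$ does not depend on $\omega_j$, while $\Lambda$ is convex and not affine in $\omega_j$. Gaussian integration by parts gives $M_j>\mathbb ER$. If a zero eigenvalue exists, it follows that $M_i>\mathbb ER$ for all $i$. However, $R$ is homogeneous of degree zero, so $\sum_iM_i=d\,\mathbb ER$. This is a contradiction.

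The minimiser $\Sigma_*$ is therefore positive definite and unique. Assumption 2 follows because $A\mapsto AA^\top$ is a submersion at matrices of full row rank.

For isotropic data, uniqueness makes $\Sigma_*$ scalar. If $m<d$, then $\Lambda$ is constant on the sphere and $\int|A^\top\theta|d\sigma$ is a fixed multiple of the average of $|A\xi|$ over $\mathbb S^{m-1}$. The same argument applies to $A^\top A$. Finally, Assumption 3 holds because matrices near $\mathcal M$ have two singular values bounded below. ∎

**Theorem 3.** *In both cases of Proposition 7, Assumption 4 holds, so Theorems 1 and 2 apply. Moreover:*

*(a) If $m\ge d+3$, then $\beta_+<0$, whatever the data law.*

*(b) If the data are isotropic and $\max(d,m)\ge4$, then $\beta_+<0$.*

*(c) If the data are isotropic, then $\beta_\pm=1$ for $d=m=2$, and $\beta_\pm=0$ for $d=m=3$.*

*Proof.* First let $m\ge d$, and write $\xi=x_1-x_2$, so that $v=\vartheta\xi^\top$. By the coarea formula, the weighted law of $(\vartheta,X)$ is proportional to

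$$\delta_0(\theta^\top A\xi)\,d\sigma(\theta)\,d\mu_x^{\otimes n}(X).$$

To disintegrate it in $\theta$, replace $X$ by $OX$ with $O$ Haar distributed on the orthogonal group. Zero is a regular value of $O\mapsto\theta^\top AO\xi$. It follows that the $\theta$-marginal has a positive density, and that the conditional law is invariant under orthogonal maps fixing $A^\top\theta$. These maps preserve all projected generated points, and hence $g$. Given $(\theta,g,|\xi|)$, the direction of $\xi$ is therefore uniform in $(A^\top\theta)^\perp$.

Let $e$ be a unit tangent matrix and $w=e^\top\theta$. Since $eA^\top$ is antisymmetric, $w\perp A^\top\theta$. We have $\langle v,e\rangle=\langle w,\xi\rangle$, and $w\ne0$ for almost every $\theta$. Every gap between data order statistics is positive with positive probability. This proves Assumption 4.

Consider the quadratic form $Q_\theta(\xi)=|\Pi_A(\theta\xi^\top)|^2$ on $(A^\top\theta)^\perp$. Both integrands in (3) are homogeneous of degree three in $\xi$, so we may average over its direction using a standard Gaussian vector. Since $\mathbb E|\omega_1|^3=2\mathbb E|\omega_1|$, we get

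$$2-\beta(A,e)=\frac{\int|w|\big(\operatorname{tr}Q_\theta+Q_\theta(w/|w|)\big)d\mathfrak m(\theta)}{2\int|w|^3d\mathfrak m(\theta)}, \tag{10}$$

where $\mathfrak m$ is the $\theta$-marginal after further weighting by $g^2|\xi|^3$.

*Proof of (a).* The normal space is $\{BA:B=B^\top\}$. Thus $Q_\theta(\xi)=|\xi|^2$ on $\ker A$. Moreover, $\theta\xi^\top$ is normal only if $\xi$ is parallel to $A^\top\theta$, so $Q_\theta$ is positive definite. As $d\ge2$, this gives $\operatorname{tr}Q_\theta>m-d$. Projecting onto $e$ gives $Q_\theta(w/|w|)\ge|w|^2$, and $|w|\le1$. By (10), $2-\beta>(m-d+1)/2\ge2$. Compactness yields $\beta_+<0$.

*Proof of (b) and (c).* For isotropic data, $\mathfrak m$ is uniform by symmetry. Write $A$ as a multiple of $U$, with $UU^\top=I$. Then $Q_\theta(\xi)=|\xi|^2-\frac12|U\xi|^2$. Hence $\operatorname{tr}Q_\theta=m-(d+1)/2$, and $Q_\theta(w/|w|)\ge1/2$ with equality if $m=d$.

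Let $\lambda_i$ be the eigenvalues of $ee^\top$, which sum to one, and let $\lambda$ be the largest. Gaussian integration by parts gives

$$\mathbb E|e^\top\omega|^3=\mathbb E|e^\top\omega|+\mathbb E\frac{\sum_i\lambda_i^2\omega_i^2}{|e^\top\omega|}\le(1+\lambda)\,\mathbb E|e^\top\omega|,$$

with equality when the non-zero $\lambda_i$ coincide. Since $\mathbb E|\omega|^3=(d+1)\mathbb E|\omega|$, formula (10) yields

$$2-\beta(A,e)\ge\frac{(2m-d)(d+1)}{4(1+\lambda)}.$$

If $m>d$ and $m\ge4$, the right side is at least $9/4$. If $m=d$, antisymmetry of $eU^\top$ gives $\lambda\le1/2$, so $2-\beta\ge d(d+1)/6$. This exceeds two for $d\ge4$. For $d=m\in\{2,3\}$, the non-zero $\lambda_i$ are $1/2,1/2$, and all the inequalities are equalities. This proves (c).

Finally, suppose that $m<d$ and the data are isotropic. The weight $1/|A\xi|$ depends only on $|\xi|$. The law of $\vartheta^\top Y$ does not depend on $\vartheta$. The tied rank is determined by projecting $X$ on $A^\top\vartheta$, which is almost surely non-zero and is orthogonal to $\xi$. The orthogonal group acts transitively on orthonormal pairs, so the conditional law of $(g,|\xi|)$ does not depend on $(\xi/|\xi|,\vartheta)$. After weighting, $\xi/|\xi|$ is therefore still uniform, and $\vartheta$ is uniform on the equator of $A\xi$. This is the transpose of the previous situation. Assumption 4 and the bound on $\beta$ follow with $d$ and $m$ exchanged. ∎

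For square generators and isotropic data, we have obtained the following orders for $\mathbb P(\tau\le L\alpha^{-2})$, at every batch size $n\ge2$.

| Dimension | Initial distance $\varepsilon$ | Case $\varepsilon=\alpha$ |
|---|---|---|
| $d=2$ | $\varepsilon$ | $\alpha$ |
| $d=3$ | $\log(1+\varepsilon/\alpha)/\log(1/\alpha)$ | $1/\log(1/\alpha)$ |
| $d\ge4$ | $\min(1,\varepsilon/\alpha)$ | $1$ |

## 6 Conclusion and Outlook

Near a manifold of minimisers, SW training contracts infinitesimal perturbations, while the fate of finite ones depends on the law of the sorting swaps. When $\beta_+<0$, a small separation probability requires the initial points to agree to a precision much finer than one SGD step, even with a shared seed.

Our results are local, since the runs start on $\mathcal M$ and $\delta$ is a small constant. Theorems 1 and 2 allow nonlinear generators, but we have verified their assumptions only for linear ones, and non-smooth activations are not covered. Our bounds need not match when $\beta_-<\beta_+$ and $\beta_+\ge0$, and Theorem 3 leaves the isotropic case $\{d,m\}=\{2,3\}$ undecided. It would also be interesting to identify the limiting joint motion of the runs after they separate.

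## A Table of Notations

| Symbol | Meaning |
|---|---|
| $h$, $J$ | $u'-u$ and $\varphi(u,z)-\varphi(u',z)$ |
| $S$, $\nu_p$ | swap event and measure describing swaps near $p$ |
| $\Pi_p$, $H_p$, $\Phi$ | tangent projection, Hessian and limit map of the flow |
| $D$, $N$ | tangential and normal differences |
| $\rho$, $\chi$, $\Xi$ | size of $(D,N)$, relative size of $N$, and $\chi^{2\ell}$ |
| $\tau$, $\zeta$ | separation time and exit time from the tube |

## B Postponed Proofs

### Proof of Proposition 1

The bounds on $J$ follow from (1). Given $X$, the probability that the first two points change order is $1/\pi$ times the angle between $T_{12}(u)$ and $T_{12}(u')$. It is therefore at most $C|h|/|T_{12}(u)|$. Assumption 3 gives $\mathbb P(|T_{12}(u)|\le r)\le Cr^2$, so for any event $B$,

$$\mathbb E\big[|T_{12}(u)|^{-1}\mathbf 1_B\big]\le C\sqrt{\mathbb P(B)}.$$

Summing over pairs proves $\mathbb P(S)\le C|h|$.

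By Assumption 3 and a covering argument, the generated law gives mass at most $Cr$ to the $r$-neighbourhood of any line. If $\{i,j\}\ne\{1,2\}$, choose an index of this pair outside $\{1,2\}$ and condition on all other points. We obtain

$$\mathbb P\big(|T_{12}(p)\wedge T_{ij}(p)|\le r\big)\le Cr\,\mathbb E|T_{12}(p)|^{-1}\le Cr. \tag{11}$$

We now integrate over the wedge $W=\{\theta:\theta^\top T_{12}(u)<0<\theta^\top T_{12}(u')\}$. Put $r=\eta^{1/4}$. Discard the batches for which $|T_{12}(p)|$, or one of the exterior products in (11), is smaller than $r$. Their contribution is $O(\sqrt r\,|h|)=O(\eta^{1/8}|h|)$.

For a remaining batch, let $b=T_{12}(u)/|T_{12}(u)|$ and write $\theta=\tilde\vartheta\cos t-b\sin t$. The vector $\tilde\vartheta$ is uniform on the equator of $b$. Independently, $t\in(-\pi/2,\pi/2)$ has density $c_d\cos^{d-2}t$. The wedge is

$$0<\tan t<\frac{\tilde\vartheta^\top T_{12}(u')}{b^\top T_{12}(u')}.$$

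A rotation within $O(\eta/r)$ of the identity sends $\tilde\vartheta$ to a uniform vector $\vartheta$ on the equator of $T_{12}(p)$. Taylor expansion gives

$$\mathbb P(W\mid X,\vartheta)=c_d\frac{\langle v,h\rangle_+}{|T_{12}(p)|}+O(|h|\eta/r^2),$$

and $|\theta-\vartheta|\le C\eta/r$ on $W$.

Discard also the $\vartheta$ for which $|\vartheta^\top T_{ij}(p)|\le C'\eta/r$ for some other pair, with $C'$ large. The component of $T_{ij}(p)$ orthogonal to $T_{12}(p)$ has length at least $cr$. These $\vartheta$ therefore have probability $O(\eta/r^2)$, and there are none if $d=2$. Their contribution is $O(|h|\eta/r^3)$.

On what remains of $W$, only the first two points change order, and they exchange ranks $k$ and $k+1$. Order statistics are Lipschitz in the direction, so (1) gives $J=gv+O(\eta/r)$. Sum over the $n(n-1)$ ordered pairs. Samples in which several pairs change order belong to the discarded sets, so (2) follows. ∎

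### Proof of Proposition 4

Let $p=u_0$. We have $h_0=\varepsilon e+O(\varepsilon^2)$ for a unit tangent vector $e$. By Assumption 4, symmetry and compactness, $\int g\langle v,e\rangle_+^2d\nu_p\ge c$. Since $\nu_p$ has bounded mass and support, there is a uniform $b>0$ with $\nu_p(\langle gv,e\rangle\ge b)\ge b$.

Fix a small $r>0$. A finite covering provides $J_0$ such that

$$|J_0|\le C,\qquad\langle J_0,e\rangle\ge b,\qquad\nu_p(|gv-J_0|\le r)\ge c.$$

Let $\mathcal K$ be the convex cone generated by $B(e,3r)$ and $B(J_0,3r)$. For $r$ small, any two of its elements satisfy $\langle a,a'\rangle\ge c_2|a||a'|$, with a uniform $c_2>0$.

Call a swap *good* if $|J-J_0|\le2r$. Apply (2) to a Lipschitz cutoff equal to one on $B(J_0,r)$ and supported in $B(J_0,2r)$. This gives a fixed small $\eta_0>0$ such that a good swap has probability at least $c|h|$ whenever $h\in\mathcal K$ and $u,u'\in B(p,\eta_0)$.

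Take a large integer $j$, and then $s_0>0$ with $js_0$ small. Consider $j$ consecutive windows of $k=\lfloor s_0/\alpha\rfloor$ steps, and put $t_1=jk$. Both runs stay in $B(p,\eta_0)$ until $t_1$. Consider the event that each window contains exactly one swap, and that this swap is good.

While this prescription is followed, after $i$ swaps the other steps have contributed at most $Cjs_0(\varepsilon+i\alpha)$ to $h$. By induction,

$$h=\varepsilon e'+i\alpha J',\qquad\text{with }e'\in B(e,3r),\quad J'\in B(J_0,3r).$$

In particular, $h\in\mathcal K$ and $|h|\asymp\varepsilon+i\alpha$. Summing over the position of the swap, window $i+1$ succeeds with conditional probability at least

$$ck(\varepsilon+i\alpha)\big(1-C(R+j)\alpha\big)^k.$$

The whole event thus has probability at least $c_R\varepsilon/\alpha$. On it, $\langle h_{t_1},e\rangle\ge c_2|h_{t_1}|\ge cj\alpha$. Since $D=\Pi_ph+O(\eta_0|h|)$, the claim follows with $c_1=c_2/2$, for $\eta_0$ small and $j$ large in terms of $R$. ∎

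### Proof of Proposition 6

Put $s=\alpha/\rho$ and $\omega=\rho^\gamma+s^\gamma$. The constants in this proof do not depend on $K$ or $\delta$, and $\omega$ is arbitrarily small when $K$ is large and $\delta$ is small. Since $\eta\le C\rho^{1/4}$ and $\ell\ge16$, we have $\rho+s+\eta^{1/8}\le C\omega^2$.

Let $G$ be one of $G_-$, $G_+$ and $\rho G_+$. A step changes $Z$ by at most $C\rho/K$. Along it, $G$ stays positive, and the $j$-th derivative of $Z\mapsto G(\rho)$ is $O(\dot G\rho^{-j})$ for $j=1,2,3$.

*Normal drift.* By (8), Young's inequality and $\alpha\le s$,

$$\mathcal R:=\rho^{-2\ell}|N|^{2\ell-2}\langle N,\mathbb E\Delta N\rangle\le-c\alpha\Xi+C\alpha s^{\ell/2}. \tag{12}$$

The expected first-order term in $N$ of $\Delta G$ is $\dot G\mathcal R$. By Proposition 5, the expected first-order term in $D$ is $O(\alpha s\rho\dot G)$, and the expected third-order remainder is $O(\alpha s^2\dot G)$.

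*Second-order term.* By (6), there is a unit tangent vector $e$ at $p$ with

$$|Z-(\rho e,0)|+|h-\rho e|\le C\rho(\chi+\eta).$$

Take the direction of $\Pi_pD$ if $\chi$ is small, and any $e$ otherwise. At $(\rho e,0)$, the Hessian of $G(\rho)$ has only a $DD$ block, equal to

$$\rho^{-2}\big[(\ddot G-2\dot G)ee^\top+\dot GI\big].$$

The Hessian at $Z$ differs from it by $O(\dot G\rho^{-2}(\chi+\eta))$. Using (7), the symmetry of $\nu_p$ and definition (3), we obtain

$$\mathbb E\Delta G=\dot G\mathcal R+\alpha s\Big[a(\ddot G-\beta\dot G)+O\big(\dot G(\chi+\omega^2)\big)\Big]. \tag{13}$$

Here $\beta=\beta(p,e)$ and $a=\frac12\int g^2\langle v,e\rangle_+^3d\nu_p\in[c,C]$. For every $r>0$, Young's inequality also gives

$$s\chi\le r\Xi+C_rs\omega^2,\qquad s(\chi+s)^{2\ell-2}\le r\Xi+C_rs^\ell. \tag{14}$$

*The supermartingale.* By construction, $\ddot G_\pm=(\beta_\pm\pm\gamma\omega)\dot G_\pm$. Equations (12)–(14) give

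$$\mathbb E\Delta G_-\le\alpha s\dot G_-(-c\omega+C\omega^2)\le0.$$

*The submartingales.* Let $G$ be $G_+$ or $\rho G_+$, and suppose $\Xi\le1/2$. Along a step, the Hessian of $G\Xi$ is $O(G\rho^{-2}(\chi+s)^{2\ell-2})$. At $Z$, its gradient in $D$ is $O(G\Xi/\rho)$. Therefore

$$\mathbb E\Delta[G\Xi]=\big(\dot G\Xi+2\ell(1-\Xi)G\big)\mathcal R+O\big(\alpha sG(\chi+s)^{2\ell-2}\big).$$

The coefficient of $\mathcal R$ in $\mathbb E\Delta[G(1-2\Xi)]$ is thus

$$\dot G(1-2\Xi)-4\ell(1-\Xi)G\in[-4\ell G,\,-\ell G].$$

By (12), its contribution is at least $c\alpha G\Xi-C\alpha Gs^{\ell/2}$. The positive term absorbs the errors involving $\chi$, by (14). The definition of $G$ gives $G\le Cs^{-|\beta_+|-1}\dot G$, so our choice of $\ell$ ensures $Gs^{\ell/2-1}\le C\omega^2\dot G$. Altogether,

$$\mathbb E\Delta[G(1-2\Xi)]\ge\alpha s\big[a(\ddot G-\beta\dot G)-C\omega^2\dot G\big].$$

For $G=G_+$, we have $\ddot G-\beta\dot G\ge\gamma\omega\dot G$, so the right side is non-negative. For $G=\rho G_+$,

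$$\ddot G-\beta\dot G\ge\rho\big((1-\beta)G_++2\dot G_+\big)\ge c\dot G.$$

The last inequality uses $1-\beta\ge1$ if $\beta_+\le0$, and $G_+\le C\dot G_+$ together with $\beta\le1$ if $\beta_+>0$. The drift is then at least $c\alpha s\dot G\ge c\alpha^2G_+$. ∎
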